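# How many clusters does adaptive fusion of categories produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The levels of a nominal predictor are often clustered by an $L_1$-penalty on all pairwise differences, each divided by its least squares estimate. The number of clusters is then reported as the complexity of the model. We determine this number when the number $k$ of levels grows. In a balanced Gaussian layout with penalty parameter $t/k$, it is asymptotic to $\kappa\sqrt{k/(t\log k)}$. The constant $\kappa$ is the same for every bounded distribution of true effects. Almost all clusters lie in the tails of the data, while a central range contains of order $k^{1/3}$ clusters, with an explicit constant. For $t\le 1$, however, the degrees of freedom are of order $k$. AIC and BIC based on the cluster count select $k^{3/5+o(1)}$ clusters even if the predictor is pure noise.

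## 1. Introduction

Fusion penalties are a standard tool for nominal predictors with many levels. Bondell and Reich (2009) and Gertheiss and Tutz (2010) penalize every difference of two level effects, with a weight inversely proportional to its least squares estimate. For a fixed number of levels, these adaptive weights identify the true partition as the sample size grows. Gertheiss and Tutz (2010) also refit the clusters by least squares and estimate the degrees of freedom by counting distinct coefficients. They suggest this count for use in AIC and BIC. For the Munich rent data it falls from 58 to 32, while prediction accuracy hardly changes.

The method is most attractive when there are many levels, each of them estimated imprecisely. Two questions then arise:

- How many clusters are returned, and what does their number say about the true effects?
- Does this number measure the degrees of freedom of the fit?

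To be specific, consider one predictor with levels $0,\ldots,k$, equal class sizes and Gaussian errors of known variance. Divided by their standard error, the class means are

$$y_i=\beta_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,1),\qquad \beta_i\sim G, \tag{1}$$

with all $\beta_i$ and $\varepsilon_i$ independent. The distribution $G$ is fixed and has bounded support. It may be a point mass (a noise factor), have finitely many atoms (true clusters), or be continuous. We write $f$ for the density of $y_i$. In a balanced design the frequency factors in the weights are constant, so the adaptive estimate is

$$\hat\beta=\operatorname*{argmin}_b\Big\{\tfrac12\|y-b\|^2+\lambda J(b)\Big\},\qquad J(b)=\sum_{i>j}\frac{|b_i-b_j|}{|y_i-y_j|}. \tag{2}$$

Let $K$ be the number of distinct entries of $\hat\beta$. This is the count used by Gertheiss and Tutz (2010).

Several related results are known. Chiquet, Gutierrez and Rigaill (2017) showed that clusters never split if weights decrease with distance, which covers (2). For equal weights, Radchenko and Mukherjee (2017) found the population limit of the splits between large clusters. Stokell, Shah and Tibshirani (2021) and Behdin et al. (2026) gave guarantees for many levels, but for nonconvex penalties. For weights that do not depend on the response, $K$ is unbiased for the degrees of freedom [Tibshirani and Taylor (2012)]. Closest to our second question are Bernardi, Canale and Stefanucci (2025), who derived the correction that data-dependent weights require in the adaptive Lasso and Group Lasso.

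To our knowledge, not even the order of magnitude of $K$ has been known for (2). In the following its exact first-order behavior is derived. For fusion, the correction to the degrees of freedom turns out to be of larger order than the count itself. Formal statements and proofs are given in the Appendix.

## 2. Adaptive fusion with many categories

Put $t=\lambda k$. We let $k\to\infty$ with $\lambda k^2\to\infty$ and $t$ bounded. If class sizes are bounded and the weights of Gertheiss and Tutz (2010) are used, this includes all sequences $1\ll\lambda_n\ll\sqrt n$ allowed in their Proposition 1. Larger penalties belong to the very end of the coefficient path, since comparison with a constant fit gives $J(\hat\beta)/J(y)=O_p(1/t)$.

### 2.1. Coefficients and degrees of freedom

The estimate $\hat\beta$ is the isotonic regression, in the order of the $y_i$, of

$$z_i=y_i-\lambda\sum_{j\ne i}\frac1{y_i-y_j} \tag{3}$$

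(Proposition 1). The population version of (3) involves the Hilbert transform of $f$:

$$T(x)=x-t\,Hf(x),\qquad Hf(x)=\mathrm{p.v.}\!\int\frac{f(v)}{x-v}\,dv. \tag{4}$$

A similar transform governs the shrinkage of sample eigenvalues [Ledoit and Wolf (2020)]. The function $T$ is nondecreasing for $t\le t_c=1/\sup(Hf)'$, and $t_c\ge1$ for every $G$.

For $t\le t_c$, the coefficients $\hat\beta_i$ are close to $T(y_i)$ in mean square, and

$$\mathrm{df}(\hat\beta):=E\sum_i\varepsilon_i\hat\beta_i=k\int fT'+O(k^{3/4}),\qquad \int fT'\ge1-\frac t2. \tag{5}$$

For fixed $t<t_c$ the refitted estimate has $k+O(k^{3/4})$ degrees of freedom (Proposition 2). To first order, these are as many as without any fusion.

### 2.2. The number of clusters

Since $T$ is smooth, it does not show the clusters. They are described by a local model.

Let $\Pi$ be a Poisson process of unit rate on the line, and let $s>0$. For $v\in\Pi$ put

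$$z(v)=v-s\lim_{R\to\infty}\sum_{w\in\Pi,\ 0<|w-v|\le R}\frac1{v-w}. \tag{6}$$

The limit exists almost surely by martingale convergence. Call $a$ a *cluster value* if the two-sided partial sums of $z(v)-a$, taken in the order of $\Pi$, attain their minimum more than once. These are the levels of the isotonic regression of $z$. They form a stationary point process, whose intensity is denoted by $p(s)$.

Proposition 5 shows that $p$ is bounded and continuous, and that

$$p(s)\sim c_0s^{-2/3}\quad(s\to\infty),\qquad c_0=\frac{8\,EV(0)^2}{(2\pi)^{2/3}}\approx0.619. \tag{7}$$

Here $V(a)=\operatorname{argmax}_v\{W(v)-(v-a)^2\}$ for a two-sided standard Brownian motion $W$. Hence

$$\kappa=2\int_0^\infty p(u^2)\,du$$

is a finite and positive universal constant.

Our main result (Proposition 6) is that, for every $G$ and throughout the range of $\lambda$ given above,

$$K\sqrt{\lambda\log(\lambda k^2)}\longrightarrow\kappa\qquad\text{in }L^1. \tag{8}$$

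For fixed $t$ this reads $K\sim\kappa\sqrt{k/(t\log k)}$. To first order, a noise factor, a factor with two true clusters and a factor with distinct effects all give the same count.

The reason is that the local model applies near $x$ with $s=\lambda k^2f(x)^2$. Clusters are most numerous where $s$ is of order one, which happens at $|x|\approx\sqrt{\log(\lambda k^2)}$. That far out, the rate of decay of $f$ is determined by the errors.

The distribution $G$ does affect the center. Let $K(A)$ count the clusters with value in $A$. For fixed $t<t_c$ and every compact interval $I$,

$$k^{-1/3}K(T(I))\longrightarrow c_0\,t^{-2/3}\int_I\Big(\frac{T'(x)^2}{f(x)}\Big)^{1/3}dx\qquad\text{in }L^1. \tag{9}$$

### 2.3. Method of proof

The $z_i$ are dependent and have no finite mean. Apart from upward spikes, however, their partial sums fluctuate like the Hilbert transform of a Brownian motion, which is again a Brownian motion. Wide clusters can therefore be counted with a result of Groeneboom (2011).

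Weak convergence gives no control of narrow clusters. For these we use integration by parts, which Meyer and Woodroofe (2000) employed to count the pieces of a Gaussian isotonic regression. Their identity does not apply to (3). We instead stretch the sample around a cluster boundary. This gives a formula in which every cluster contributes a nonnegative term (Proposition 3), and it bounds the number of clusters of each width.

## 3. Consequences for model selection

### 3.1. Information criteria

Suppose that $\lambda\ge 0$ is chosen to minimize $\|y-\hat\beta\|^2+\nu K$. AIC corresponds to $\nu=2$, and BIC to $\nu=\log n$, with total sample size $n$. If $1\le\nu=k^{o(1)}$, the selected number of clusters satisfies, in probability,

$$\hat K\sim\Big(\frac{25\,\kappa^4\,\mathcal H\,k^3}{4\,\nu\log^2k}\Big)^{1/5},\qquad \mathcal H=\int f\,(Hf)^2 \tag{10}$$

(Proposition 7). The count suggests that almost all parameters have been removed. Yet the squared error of the selected estimate is asymptotically that of ordinary least squares.

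### 3.2. An illustrative example

For a noise factor, $f$ is a normal density and $t_c=1$. The correct model has a single cluster. For fixed $t<1$, the leading terms are as follows.

| Estimate | Number of clusters | Degrees of freedom |
|---|---|---|
| Ordinary least squares | $k$ | $k$ |
| Adaptive fusion | $\kappa\sqrt{k/(t\log k)}$ | $(1-t/2)k$ |
| Adaptive fusion with refitting | $\kappa\sqrt{k/(t\log k)}$ | $k$ |

By (10), BIC keeps the factor and divides it into $k^{3/5+o(1)}$ clusters. This remains true if the class sizes grow like any power of $k$.

## 4. Summary and discussion

With many categories, the cluster count of adaptive fusion is asymptotically a function of $k$ and $\lambda$ alone. For fixed $t\le t_c$, it understates the degrees of freedom by a factor of order $\sqrt{k\log k}$. Proposition 1(c) and Stein's lemma show that an unbiased estimate for (2) is

$$K+\lambda\sum_B\frac1{|B|}\sum_{i\in B,\ j\notin B}\frac1{(y_i-y_j)^2},$$

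where $B$ runs through the clusters. This is the analogue of the formula of Bernardi, Canale and Stefanucci (2025). By (5) and (8), the second term carries almost all of its expectation.

The results concern one balanced factor whose effects are of the order of their standard errors. They do not contradict consistency for a fixed number of levels. Nor do they cover cross-validation, which Gertheiss and Tutz (2010) used for the rent data. The approximation (8) may be slow to set in, and we have no closed form for $\kappa$.

## Appendix

Positive constants $c,C$ may change from line to line. The number of sample points in a set $I$ is $\mu(I)$. A *gap* is one of the intervals into which the sample points divide the line. The common value of $\hat\beta$ on a cluster $B$ is $b_B$. For a random variable, $\|\cdot\|_m$ is the $L^m$-norm.

Since $G$ has bounded support,

$$\frac{f'(x)}{f(x)}=-x+O(1),\qquad Hf(x)=\int_0^\infty e^{-\omega^2/2}E\sin\{\omega(x-\beta_0)\}\,d\omega. \tag{11}$$

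Thus $Hf$ and $(Hf)'$ are uniformly continuous and vanish at infinity, and $|(Hf)'|\le1$.

We shall use the truncated kernel $q_\delta(v)=\operatorname{sgn}(v)/\max(|v|,\delta)$. It satisfies
$$|q_\delta*f(x)-Hf(x)|\le2\delta\sup_{|v-x|\le\delta}|f'(v)|.$$
Put $z_i^\delta=y_i-\lambda\sum_jq_\delta(y_i-y_j)$. By antisymmetry, for every vector $b$,

$$\langle z-z^\delta,b\rangle=-\lambda\sum_{y_i<y_j}(b_j-b_i)\Big(\frac1{y_j-y_i}-\frac1\delta\Big)_+. \tag{12}$$

### The isotonic representation

**Proposition 1.** *Let the $y_i$ be distinct and $\lambda>0$.*

(a) *$\hat\beta$ is the isotonic regression of $z$ in the order of the $y_i$.*

(b) *As $\lambda$ increases, clusters can only merge, and $\|y-\hat\beta\|$ does not decrease.*

(c) *The map $y\mapsto\hat\beta$ extends to a locally Lipschitz map on $\mathbb R^{k+1}$ with polynomially bounded derivative. For almost every $y$ the partition is locally constant, and the derivative of $b_B$ in direction $v$ is*

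$$D_B(v)=\frac1{|B|}\sum_{i\in B}\Big\{v_i+\lambda\sum_{j\notin B}\frac{v_i-v_j}{(y_i-y_j)^2}\Big\}. \tag{13}$$

**Remarks.** Preservation of order and absence of splits are due to Chiquet, Gutierrez and Rigaill (2017). For equal weights, the isotonic form appears in Lin et al. (2019). A short proof for (2) is included for completeness.

**Proof of Proposition 1.** Assume $y_0<\cdots<y_k$. A *run* is a set of consecutive indices.

(a) Let $b$ be any vector and $\bar b$ its isotonic regression. Since $y$ is increasing, $\|\bar b-y\|\le\|b-y\|$. We claim that for every run $I$,
$$\sum_{i,j\in I}|\bar b_i-\bar b_j|\le\sum_{i,j\in I}|b_i-b_j|.$$
This is trivial if $\bar b$ is constant on $I$. Otherwise, average $b$ over the intersections of $I$ with the blocks of $\bar b$. By convexity and symmetry, this does not increase the right side. The inner averages equal the values of $\bar b$. The first is an average over a final part of a block, so it is at most the block value. Likewise, the last is at least its block value. The claim follows.

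Next, $1/d=2\int_0^\infty(\ell-d)_+\ell^{-3}d\ell$. The quantity $(\ell-|y_i-y_j|)_+$ is the measure of the set of $u$ for which $[u,u+\ell]$ contains both points. Hence $J$ is a nonnegative combination of the sums in the claim, and $J(\bar b)\le J(b)$. The unique minimizer of (2) is therefore nondecreasing. For nondecreasing $b$ we have $\lambda J(b)=\langle y-z,b\rangle$, and completing the square gives (a).

(b) There is a boundary between $m$ and $m+1$ exactly if every average of $z$ over a run ending at $m$ is smaller than every average over a run starting at $m+1$. Decreasing $\lambda$ adds a positive multiple of $y$ to $z/\lambda$, which preserves this property. Monotonicity of the residual follows by comparing the minimizers for two values of $\lambda$.

(c) Outside a null set, no two adjacent runs have equal $z$-averages, since the differences are nonzero rational functions of $y$. The partition is then locally constant. As $b_B$ is the average of $z$ over $B$, we get (13).

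At a boundary between $m$ and $m+1$,
$$(m+1)\bar y\ge\sum_{i\le m}\hat\beta_i=\sum_{i\le m}z_i\ge\sum_{i\le m}y_i+\frac\lambda{y_{m+1}-y_m},$$
where $\bar y$ is the mean of the $y_i$. So different clusters are at least $\lambda/(2\sum_i|y_i|)$ apart. This bounds (13) by a polynomial on the convex set $y_0<\cdots<y_k$. It also shows that tied observations are fused in the continuous extension to the closure of that set. The extensions for different orderings therefore agree. ∎

### Degrees of freedom

**Proposition 2.** *For $0<t\le t_c$,*
$$E\sum_i\{\hat\beta_i-T(y_i)\}^2\le Ct^{3/2}k^{1/2},$$
*and (5) holds. If also $tk\to\infty$, then $\|y-\hat\beta\|^2/(t^2k)\to\mathcal H$ in probability. For fixed $t<t_c$, the refitted estimate $\tilde\beta$ has $k+O(k^{3/4})$ degrees of freedom.*

**Proof.** Let $T(y)$ be the vector with entries $T(y_i)$. It is nondecreasing in $y_i$, so the projection inequality gives
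$$\|\hat\beta-T(y)\|^2\le\langle z-T(y),\hat\beta-T(y)\rangle.$$
Expression (12) is nonpositive for $b=\hat\beta$. For $b=T(y)$ it is at least $-C\lambda n_\delta$, where $n_\delta$ counts the pairs at distance below $\delta$. Hence
$$\|\hat\beta-T(y)\|^2\le\|z^\delta-T(y)\|^2+C\lambda n_\delta .$$
Given $y_i$, the variable $z_i^\delta-T(y_i)$ has mean $O(t\delta)$ and variance $O(\lambda^2k/\delta)$. The right side thus has expectation at most $C(kt^2\delta^2+t^2/\delta+kt\delta)$. Taking $\delta=\sqrt{t/k}$ proves the first bound.

Now (5) follows from the Cauchy–Schwarz inequality and $E\varepsilon_iT(y_i)=\int fT'$, because by (11)
$$\int f(Hf)'=\int_0^\infty\omega e^{-\omega^2}|Ee^{\mathrm i\omega\beta_0}|^2d\omega\le\tfrac12 .$$
Equality holds for a point mass. The claim on the residual follows from $\|y-\hat\beta\|=t\|Hf(y)\|+O_p(t^{3/4}k^{1/4})$.

For $t<t_c$, the inverse $T^{-1}$ is Lipschitz, and $T^{-1}(\hat\beta)$ is constant on clusters. Therefore
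$$\|\tilde\beta-y\|\le\|T^{-1}(\hat\beta)-y\|\le C\|\hat\beta-T(y)\|,$$
and the Cauchy–Schwarz inequality gives the last claim. ∎

### Integration by parts at a cluster boundary

Put
$$M_a(v)=\sum_{y_i\le v}(z_i-a),\qquad \xi(a)=\max\{y_i:\hat\beta_i\le a\},$$
with $\max\emptyset=-\infty$. By the convex minorant description of isotonic regression, $\xi(a)$ minimizes $M_a$. Moreover, $a$ is a cluster value exactly if $M_a$ is minimal on more than one gap.

At $a=b_B$ the function $\xi$ jumps from a point $\xi_B^-$ to a point $\xi_B^+$. The cluster $B$ consists of the observations in $(\xi_B^-,\xi_B^+]$, and we call $d_B=\xi_B^+-\xi_B^-$ its *width*.

Fix $\ell>0$, and let $\psi(v)=\max\{-\ell,\min(v,\ell)\}$ and $\sigma=f'/f$. Define
$$v_{B,j}=\psi(y_j-\xi_B^-)-\psi(y_j-\xi_B^+),\qquad \Psi(v)=\mu[v-\ell,v+\ell]+\sum_j\sigma(y_j)\psi(y_j-v).$$
Integration by parts shows that $E\Psi(v)=0$ for fixed $v$.

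**Proposition 3.** *For every bounded interval $A$,*

$$E\sum_{b_B\in A}D_B(1_B)=-\int_AE\sum_j\sigma(y_j)1\{y_j>\xi(a)\}\,da, \tag{14}$$

$$E\sum_{b_B\in A}D_B(v_B)\le\int_A\{1-E\Psi(\xi(a))\}\,da. \tag{15}$$

*Every cluster satisfies $D_B(1_B)\ge\lambda/d_B^2$ and $D_B(v_B)\ge0$. If $\ell/2<d_B\le\ell$, then*
$$D_B(v_B)\ge\frac{\lambda}{18\ell}\,\mu(\xi_B^++\ell,\xi_B^++2\ell].$$

**Proof.** Let $\chi\ge0$ be continuous with compact support, and put
$$F_j=\int\chi(a)\psi(y_j-\xi(a))\,da.$$
This is a finite sum of terms $\psi(y_j-y_{(m)})$, each multiplied by the integral of $\chi$ between consecutive ordered entries of $\hat\beta$. By Proposition 1(c), it is locally Lipschitz with polynomially bounded derivative. So $E\sum_j\partial_jF_j=-E\sum_j\sigma(y_j)F_j$.

Differentiating the limits of integration and the integrand gives, almost everywhere,
$$\sum_j\partial_jF_j=\sum_B\chi(b_B)D_B(v_B)+\int\chi(a)\sum_{j:\,y_j\ne\xi(a)}\psi'(y_j-\xi(a))\,da.$$
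The last sum is at least $\mu[\xi(a)-\ell,\xi(a)+\ell]-1$. Letting $\chi$ tend to $1_A$ proves (15). The choice $F_j=\int_{-\infty}^{\hat\beta_j}\chi$ gives (14) in the same way.

For the bound on $D_B(1_B)$, keep in (13) only the index $j$ with $y_j=\xi_B^-$. There is nothing to prove if $d_B=\infty$.

Next, $v_{B,j}$ is the length of $[y_j-\ell,y_j+\ell]\cap[\xi_B^-,\xi_B^+]$. This length is at least as large for $j\in B$ as for any $j\notin B$, so all terms of (13) are nonnegative. If $\ell/2<d_B\le\ell$, it equals $d_B$ on $B$ and vanishes on $(\xi_B^++\ell,\xi_B^++2\ell]$. Points of that interval are within $3\ell$ of every point of $B$, which gives the last bound. ∎

### Local fluctuations

Fix $t_1<\infty$ and $c_*>0$. Call $(k,t,x)$ *admissible* if $0<t\le t_1$, $x^2\le1.2\log k$, and
$$\frac{T(v)-T(x)}{v-x}\ge c_*\qquad\text{for all }v\ne x.$$
From now on $k$ is large, and constants depend only on $G$, $t_1$ and $c_*$. Limits are taken along admissible triples with $k\to\infty$. Put
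$$\rho=kf(x),\qquad s=\lambda\rho^2,\qquad L=\max(1,s^{2/3}),\qquad U=\frac\rho{1+|x|},\qquad\theta=\frac t{1+x^2}.$$
Then $\rho\ge U\ge k^{0.39}$. Also $s/U=tf(x)(1+|x|)\le C$, so $L^{3/2}\le CU$.

We pass to local coordinates. Observations become $u_i=\rho(y_i-x)$, and a value $a$ of $z_i$ or $\hat\beta_i$ becomes $\rho\{a-T(x)\}$. The symbols $z_i,M_a,\xi,d_B,\mu$ are retained. The $u_i$ have density $r/k$, where $r(u)=f(x+u/\rho)/f(x)$. Proposition 3 holds with $s$ in place of $\lambda$ and $\sigma=r'/r$. By (11),

$$c\le r\le C\ \text{ and }\ |\sigma|\le\frac CU\ \text{ on }[-10U,10U],\qquad\int_{|w|>10U}\frac{r(w)}{w^2}\,dw\le\frac{C\theta}s. \tag{16}$$

Indeed, the integral equals $(t/s)\int f(v)(v-x)^{-2}dv$, taken over $|v-x|>10/(1+|x|)$. Splitting at $|v-x|=|x|/2$ gives the bound.

Let $q=q_1$, and define
$$e_i=\sum_jq(u_i-u_j)-(q*r)(u_i),\qquad S(u)=\sum_{0<u_i\le u}e_i,\qquad Q(u)=\sum_{u_i\le u<u_j}\Big(\frac1{u_j-u_i}-1\Big)_+.$$
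For $u<0$, a sum over $(0,u]$ means minus the sum over $(u,0]$. By (12), up to an additive constant,

$$M_a(u)=\sum_{0<u_i\le u}\{\tau(u_i)-a\}-sS(u)+sQ(u). \tag{17}$$

Here $\tau(u)=\rho\{v-t(q_{1/\rho}*f)(v)-T(x)\}$ with $v=x+u/\rho$. For $|u|\le9U$ it satisfies
$$\tau(u)=\rho\{T(x+u/\rho)-T(x)\}+O(s/U).$$

Finally, let $N$ be the number of clusters with local value in $(0,L]$. Let $\xi^*$ be the supremum of $|u|$ over all minimizers $u$ of the functions $M_a$, $0\le a\le L$.

**Proposition 4.**

(a) *For an interval $I\subset[-2U,2U]$ of length $d\ge1$, and $h>0$,*
$$P\Big(\sup_{u,v\in I}|S(u)-S(v)|>h\Big)\le C(d+d^2/s)^2/h^4.$$

(b) *If $s\to\infty$, then $L^{-1/2}S(L\,\cdot)$ converges in distribution to $\pi W$, uniformly on compact sets.*

(c) *$P(\xi^*>U)\le Ck^{-10}$, and $P(\xi^*>R)\le C(L/R)^2$ for $L\le R\le U$. Moreover, $\|N\|_{3/2}\le CL$.*

**Proof.** (a) Hoeffding's decomposition gives
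$$\sum_{u_i\in I}e_i=\sum_j\{\gamma_I(u_j)-E\gamma_I(u_j)\}+Z_I,\qquad\gamma_I(w)=\int_Iq(v-w)r(v)\,dv.$$
Here $Z_I$ is the completely degenerate part of $\sum_{i<j}g(u_i,u_j)$, with $g(v,w)=\{1_I(v)-1_I(w)\}q(v-w)$.

Oddness of $q$ and (16) yield
$$|\gamma_I(w)|\le C\log\{1+d/\operatorname{dist}(w,\partial I)\}.$$
So $\int\gamma_I^2r$ and $\int\gamma_I^4r$ are at most $C(d+d^2/s)$, where the second term comes from $|w|>10U$. The linear part thus has fourth moment at most $C(d+d^2/s)^2$.

For the degenerate part, $|g|\le1$, and (16) gives
$$\Sigma:=k^2Eg(u_0,u_1)^2\le C\{\log(2+d)+d/s\},\qquad \sup_vkEg(v,u_0)^2\le C(1+1/s).$$
The degenerate kernel obeys the same bounds up to constants. In the expansion of $EZ_I^4$, a term vanishes if some index occurs only once. By the Cauchy–Schwarz inequality, terms with two, three and four distinct indices contribute at most $C\Sigma$, $C(1+1/s)\Sigma$ and $C\Sigma^2$, respectively. Hence
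$$EZ_I^4\le C\{\log(2+d)+d/s\}^2.$$

Divide $I$ into equal cells of length between 1 and 2. The increment of $S$ over $m$ consecutive cells has fourth moment at most $C(1+d/s)^2m^2$. We use Billingsley (1968), Theorem 12.2: if $E|S_j-S_i|^4\le\Lambda(j-i)^2$ for $0\le i<j\le m$, then $P(\max_j|S_j-S_0|>h)\le C\Lambda m^2/h^4$. This proves (a) on the grid.

Within a cell $I'$, we have $(\sum_{u_i\in I'}|e_i|)^4\le\mu(I')^3\sum_{u_i\in I'}e_i^4$. Given $u_i$, the variable $e_i$ is a sum of bounded independent centered terms with total variance at most $C(1+1/s)$. The Rosenthal and Cauchy–Schwarz inequalities bound the expectation by $C(1+1/s)^2$. A union bound over the cells completes (a).

(b) Since $L/s\to0$, part (a) gives asymptotic equicontinuity, and $Z_{LI}/\sqrt L\to0$ in probability for each fixed interval $I$. Since $L/U\to0$, we have $r(Lw)\to1$ and $\gamma_{LI}(Lw)\to-H1_I(w)$ for $w\notin\partial I$. The logarithmic bound permits dominated convergence on $|Lw|\le10U$, and the remaining range contributes $O(L/s)$. As $H/\pi$ is an isometry of $L^2(\mathbb R)$,
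$$\frac1L\int\gamma_{LI}\gamma_{LI'}\,r\longrightarrow\int H1_I\,H1_{I'}=\pi^2|I\cap I'|.$$
The centering is negligible. Indeed, $q*r=O(k/\rho)$ gives $E\gamma_{LI}(u_0)=O(L/\rho)$, and $kL^2/\rho^2=tL^2/s=o(L)$. Finally, $\int\gamma_{LI}^4r=O(L)$, so Lyapunov's condition holds.

(c) We first exclude $\xi^*>U$, working in the original coordinates. Put $\delta=k^{-1/5}$ and $\omega=1/(1+|x|)$. The values $a$ in question satisfy $|a-T(x)|\le L/\rho\le Ck^{-0.13}$.

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and binomial tail bounds, the following hold with probability at least $1-Ck^{-10}$:

- The empirical distribution function is uniformly within $k^{-1/2}\log k$ of its mean.
- Every subinterval of $[x-2\omega,x+2\omega]$ of length $h\ge\delta$ contains between $c\rho h$ and $C\rho h$ points.
- Every subinterval of $[x-2\omega,x+2\omega]$ of length $1/\rho$ contains at most $\log k$ points.

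As $q_\delta$ has total variation $4/\delta$, the first property gives $z_i^\delta=T(y_i)+O(\delta)$ for all $i$. Hence
$$\operatorname{sgn}(y_i-x)(z_i^\delta-a)\ge c_*|y_i-x|-Ck^{-0.13}.$$
By the second property, $[x,x+\delta]$ contains an empty interval of length $c/\rho$. Let $x'$ be its midpoint. For $b_i=1\{y_i\le v\}$, expression (12) is nonnegative. At $v=x'$ the third property bounds it by
$$C\lambda\rho\log^2k\sum_{1\le i,j\le\rho\delta+1}\frac1{i+j}\le C\rho\delta\log^2k.$$
So for all $v$ with $|v-x|\ge\omega$,
$$M_a(v)-M_a(x')\ge c\rho\omega^2-C\rho k^{-0.26}-C\rho\delta\log^2k>0.$$
This proves the first claim.

Return to local coordinates. We show that for $L\le R\le U$,

$$P\big\{M_a(u)\le M_a(0)\text{ for some }a\in[0,L],\ R<|u|\le2R\big\}\le C(L/R)^2. \tag{18}$$

We may assume that $R/L$ exceeds a large constant. We have $\operatorname{sgn}(u)\{\tau(u)-a\}\ge c_*|u|-CL$. Outside an event of probability $Ce^{-cR}$, the first sum in (17) is therefore at least $cR^2$ on the range considered. Also $Q\ge0$ and $EQ(0)\le C$. Part (a) and Markov's inequality bound the probability in (18) by
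$$C\big(e^{-cR}+s^4R^{-6}+s^2R^{-4}+sR^{-2}\big)\le C(L/R)^2.$$
Summation over dyadic multiples of $R$ gives the second claim.

Lastly, $N\le\mu[-\xi^*,\xi^*]$ and $N\le k+1$. Hölder's inequality with exponents $8$ and $8/7$ gives
$$E\big[\mu[-2R,2R]^{3/2}1\{\xi^*>R\}\big]\le CR^{3/2}(L/R)^{7/4}.$$
Summation over $R=2^jL\le U$ yields $EN^{3/2}\le CL^{3/2}$. ∎

### Local cluster counts

**Proposition 5.** *For admissible triples, $EN\le C$. Moreover:*

(a) *If $s\to s_0\in(0,\infty)$, then $T'(x)\to1$ and $EN/L\to p(s_0)$.*

(b) *If $s\to\infty$ and $T'(x)\to\zeta$, then $EN\to c_0\zeta^{-1/3}$.*

(c) *In both cases $N$ is uniformly integrable. Suppose that two locations $x,x'$ in the same sample both fall under (a) or both under (b), and that $|x-x'|/(L/\rho+L'/\rho')\to\infty$. Then their counts are asymptotically independent.*

*The function $p$ is bounded and continuous, and satisfies (7).*

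**Remarks.** We use Lemmas 2.3 and 2.4 of Groeneboom (2011): the expected number of jumps of $V$ in an interval of length $h$ is $8EV(0)^2\,h\approx2.10848\,h$.

**Proof of Proposition 5.**

*Narrow clusters.* Let $s\ge1$ and $0<\eta\le1$. Among the clusters counted by $N$, let $N_\eta$ count those with $d_B>\eta L$. We claim that

$$E(N-N_\eta)\le C(\eta^{1/4}+s^{-2/15}). \tag{19}$$

Apply Proposition 3 with $A=(0,L]$ and $1\le\ell\le L$. The event $\xi^*>U$ contributes $O(1)$ to each integrand, by the Cauchy–Schwarz inequality and Proposition 4(c).

With $0$ in place of $\xi(a)$, the right side of (14) would be $L(k+1)/k$. On $\xi^*\le U$, this replacement changes the sum by at most $C\mu[-U,U]/U$. Hence
$$E\sum_{b_B\in A}s/d_B^2\le CL.$$
The expected number of these clusters with $d_B\le s^{1/10}$ is therefore at most $CLs^{-4/5}=Cs^{-2/15}$.

Next let $L\le R\le2U$ and $|u|\le R$. By (16),
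$$|\Psi(u)-\Psi(0)|\le\big|\mu[u-\ell,u+\ell]-\mu[-\ell,\ell]\big|+C(\ell/U)\,\mu[-2R,2R].$$
The means of the first two counts differ by $O(\ell R/U)$. Cover $[-2R,2R]$ by $O(R/\ell)$ intervals of length $\ell$. On each of them, the largest absolute centered count of a subinterval has fourth moment $O(\ell^2)$. This follows from the DKW inequality, conditionally on the number of points. Since $U\ge cL^{3/2}$,
$$\Big\|\sup_{|u|\le R}|\Psi(u)-\Psi(0)|\Big\|_4\le C\{(\ell R)^{1/4}+\ell R/U\}\le C(\ell L)^{1/4}R/L.$$
Use $E\Psi(0)=0$, Hölder's inequality and $P(\xi^*>R)^{3/4}\le C(L/R)^{3/2}$, and sum over dyadic $R$. This bounds the right side of (15) by $CL(\ell L)^{1/4}$.

Put $R_0=\min(U,s^3)$. Let $\mathcal E$ be the event that $\xi^*\le R_0$ and that every interval in $[-3R_0,3R_0]$ of length $h\ge s^{1/10}$ contains at least $ch$ points. Then $P(\mathcal E^c)\le Cs^{-4}$, so
$$E[N1_{\mathcal E^c}]\le\|N\|_{3/2}P(\mathcal E^c)^{1/3}\le Cs^{-2/3}.$$

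On $\mathcal E$, if $\ell\ge s^{1/10}$, every counted cluster with $\ell/2<d_B\le\ell$ has $D_B(v_B)\ge cs=cL^{3/2}$. All other terms on the left of (15) are nonnegative. So the expected number of such clusters on $\mathcal E$ is at most $C(\ell/L)^{1/4}$. Summation over $\ell=2^{-j}\eta L\ge s^{1/10}$ proves (19).

The widths add up to at most $2\xi^*$, so $N_\eta\le\min\{k+1,2\xi^*/(\eta L)\}$. For fixed $\eta$, this is bounded in $L^{3/2}$. Taking $\eta=1$ gives $EN\le C$ for $s\ge1$. For $s<1$ this bound is contained in Proposition 4(c).

*Part (a).* Here $tf(x)^2=s/k\to0$. After passing to subsequences, $t\to0$ or $|x|\to\infty$. In either case $\theta\to0$, $T'(x)\to1$, and $\tau(u)\to u$ locally uniformly. On bounded intervals the $u_i$ converge in distribution to $\Pi$.

Fix $R$ and $R'>1$, and condition on $u_i\in[-R,R]$. The centered contribution to $se_i$ of points farther than $R'$ from $u_i$ has variance at most $C(s^2/R'+s\theta)$. The centering term for the nearer points is $O(R'/U)$. Let $k\to\infty$ and then $R'\to\infty$. It follows that the pairs $(u_i,z_i)$ with $|u_i|\le R$ converge in distribution to the corresponding pairs of model (6) with parameter $s_0$.

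There are almost surely no ties in that model. To see this, condition on all points except the first point $w$ to the right of $R$, which then has a density. Consider runs of points in $[-R,R]$. The average of $z$ over a run is strictly monotone in $w$, and so is the difference between the averages over two adjacent runs. Hence no average equals $0$ or the limit of $L$, and no two adjacent averages coincide.

The number of levels in $(0,L]$ of the isotonic regression restricted to $[-R,R]$ therefore converges in distribution. For the same reason, (18) passes to the Poisson model. In both models, the restricted and unrestricted counts differ with probability $O(R^{-2})$. So $N$ converges in distribution to the Poisson count. Since $N$ is bounded in $L^{3/2}$, its mean converges too.

*Part (b).* Put $Y(v)=\zeta v^2/2-\pi W(v)$. By Proposition 4(b) and the law of large numbers, the version (17) of $M_a$ satisfies
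$$L^{-2}\{M_{L\alpha}(Lv)-sQ(Lv)\}\longrightarrow Y(v)-\alpha v$$
in distribution, locally uniformly in $(\alpha,v)$. The function $Q$ is nonnegative and vanishes on gaps of length at least one. For every fixed interval $I$, such a gap occurs in $LI$ with probability tending to one. Also, $\xi^*/L$ is tight.

By Skorokhod's representation along subsequences, we may assume that the convergence is almost sure, that these gaps become dense, and that $\xi^*/L$ stays bounded. Suppose that $\alpha_k\to\alpha$ and that $Lv_k$ minimizes $M_{L\alpha_k}$. Comparison with points where $Q=0$ shows that every limit point of $v_k$ minimizes $Y(v)-\alpha v$.

Almost surely, no $\alpha$ has three minimizers. They would lie in disjoint compact rational intervals $I_1<I_2<I_3$. The path up to the end of $I_2$ determines the unique line that supports it on both $I_1$ and $I_2$. Given that path, the minimum over $I_3$ of $Y$ minus this line has no atom.

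Consequently, jumps of $\alpha\mapsto\xi(L\alpha)/L$ of size above $\eta$ can accumulate only at jumps of the limiting minimizer, with both endpoints converging. Conversely, take a jump of the limit at some $\alpha\in(0,1)$. Exactly one jump of $\xi(L\,\cdot)/L$ crosses its midpoint, and that jump converges to it. The limit almost surely has no jump at $0$ or $1$. So for all but countably many $\eta$, the count $N_\eta$ converges to the number of limiting jumps of size above $\eta$. Its mean converges as well. By (19) we may let $\eta\to0$.

By Brownian scaling, the limiting minimizer is distributed as the process $hV(\alpha/(\zeta h))$, with $h=(2\pi/\zeta)^{2/3}$. Its expected number of jumps in $(0,1]$ is $8EV(0)^2/(\zeta h)=c_0\zeta^{-1/3}$.

*Part (c).* Uniform integrability follows from the $L^{3/2}$ bounds and (19). In case (a), outside an event of arbitrarily small probability, each count is a function of the points in a bounded local window. The two windows are disjoint, and their points converge to independent Poisson processes. In case (b), the normalized functions $\gamma_{LI}/\sqrt L$ of the two locations have their $L^2$ mass on asymptotically disjoint sets. Their covariances tend to zero, so the two limiting Brownian motions are independent.

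*The function $p$.* For given $s$, take $x=0$ and $t=s/(kf(0)^2)$. Part (a) gives $p(s)\le C/L$. Given a sequence $s_n$, choose $k_n\ge n$ so large that $t<1/n$ and $|EN-Lp(s_n)|<1/n$. If $s_n\to s_0\in(0,\infty)$, part (a) shows $p(s_n)\to p(s_0)$. If $s_n\to\infty$, part (b) gives (7). ∎

### The total number of clusters

**Proposition 6.** *In model (1):*

(a) *If $t\in(0,t_c)$ is fixed, then (9) holds.*

(b) *If $\lambda k^2\to\infty$ and $\lambda k$ is bounded, then $E\big|K\sqrt{\lambda\log(\lambda k^2)}-\kappa\big|\to0$.*

**Proof.** Divide an interval of admissible locations into cells by the recursion
$$T(x_{j+1})=T(x_j)+L(x_j)/\rho(x_j).$$
The number of cluster values in $(T(x_j),T(x_{j+1})]$ is the count $N$ at $x_j$. Cells have length $O(k^{-0.13})$, so $\rho$, $L$ and $T'$ vary over a cell by a factor $1+o(1)$. A stretch of locations therefore contains
$$(1+o(1))\int\frac{\rho T'}L\,dx+O(1)$$
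cells. Each cell, complete or not, contributes at most $C$ in expectation.

On the stretches used below, Proposition 5(c) gives a law of large numbers. Truncate the counts, using uniform integrability. By a subsequence argument, the covariance of two truncated counts tends to zero uniformly as $k$ and the number of cells between them grow. So the average count differs from its mean by $o(1)$ in $L^1$.

(a) All $x\in I$ are admissible with $c_*=1-t/t_c$, and $s\to\infty$ uniformly on $I$. Since $\rho/L=k^{1/3}t^{-2/3}f^{-1/3}$, Proposition 5(b) gives (9).

(b) Put $x_*=\sqrt{\log(\lambda k^2)}$, $X=\sqrt{1.2\log k}$ and $m_k=1/(x_*\sqrt\lambda)$. Note that $m_k\ge c\sqrt{k/\log k}$. Take $c_*=1/2$.

If $t\le1/2$, every $|x|\le X$ is admissible. If $t>1/2$, there is a constant $X_0$ such that every $X_0\le|x|\le X$ is admissible. This is because $Hf$ is bounded and $(Hf)'$ vanishes at infinity.

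In the second case the center is negligible. By Proposition 4(c), with probability $1-O(k^{-10})$, the clusters with values between $T(-X_0)$ and $T(X_0)$ consist of points in $[-X_0-1,X_0+1]$. By Proposition 1(b), each of them contains a cluster of the fit at $t=1/2$. By Proposition 4(c) again, the values of those clusters lie in a fixed compact interval. Their expected number is $O(k^{1/3})=o(m_k)$ by part (a).

Similarly, up to an event of probability $O(k^{-10})$, clusters with values outside $(T(-X),T(X)]$ consist of points with $|y_i|\ge X-1$. Their expected number is at most $k^{0.4+o(1)}=o(m_k)$.

On the admissible range put $u(x)=\sqrt\lambda\,kf(x)$, so that $s=u^2$. Fix $A>1$. By (11), the set where $1/A\le u\le A$ consists of two intervals, on which
$$|x|=x_*+O(1),\qquad |u'/u|=(1+o(1))x_*.$$
They contain of order $m_k$ cells. By Proposition 5(a) and the law of large numbers, the number of clusters in these cells is
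$$\int_{1/A\le u\le A}\rho\,p(u^2)\,dx+o(m_k)=2m_k\int_{1/A}^Ap(u^2)\,du+o(m_k),$$
with errors measured in $L^1$.

The tail relation (11) also gives
$$\int_{u<1/A}\frac\rho L\,dx\le\frac{Cm_k}A,\qquad\int_{u>A}\frac\rho L\,dx=\lambda^{-1/2}\int_{u>A}u(x)^{-1/3}dx\le\frac{Cm_k}{A^{1/3}}.$$
The remaining cells thus contribute at most $Cm_kA^{-1/3}+O(1)$ in expectation. Let $k\to\infty$ and then $A\to\infty$. ∎

### Information criteria

**Proposition 7.** *Suppose that $1\le\nu=k^{o(1)}$, and let $\lambda\ge0$ minimize $\|y-\hat\beta\|^2+\nu K$. Then (10) holds, and the selected estimate satisfies $\|\hat\beta-\beta\|^2/k\to1$ in probability.*

**Proof.** Put
$$m=\kappa\sqrt{\frac{5k}{4\log k}},\qquad t_k=\Big(\frac{\nu m}{4\mathcal Hk}\Big)^{2/5}=k^{-1/5+o(1)}.$$
For fixed $h>0$ and $t=ht_k$, we have $\log(\lambda k^2)\sim\frac45\log k$. Propositions 2 and 6 give, in probability,
$$\frac{\|y-\hat\beta\|^2}{\mathcal Hkt_k^2}\longrightarrow h^2,\qquad\frac{\nu K}{\mathcal Hkt_k^2}\longrightarrow4h^{-1/2}.$$
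Both quantities are nonnegative and monotone in $h$, by Proposition 1(b). The convergence is therefore uniform on compact subsets of $(0,\infty)$. Monotonicity also excludes minimizers with very large or very small $h$, including $\lambda=0$.

The function $h^2+4h^{-1/2}$ has its unique minimum at $h=1$. So the selected $t$ satisfies $t/t_k\to1$, and $\hat K\sim mt_k^{-1/2}$, which is (10). Finally, $\|y-\hat\beta\|^2=O_p(kt_k^2)=o_p(k)$, while $\|y-\beta\|^2/k\to1$. ∎
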